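# NETWORK DYNAMIC PRICING WITH FEWER PRICES THAN RESOURCES: THE GAP TO THE DETERMINISTIC BOUND

Claude

*Autonomous unpublished manuscript*

A firm sells products made from several scarce resources over a finite horizon. Demand is Poisson with known, time-varying intensities, and several products may have to share one price. We ask how far the optimal revenue falls below the deterministic upper bound when demand and capacity are scaled by $k$. We assume positive bid prices, nondegenerate sales noise and a quadratic growth condition. For arbitrary measurable time dependence, the gap is then within constant factors of an explicit functional of a controllability Gramian. For analytic data its order is $\log k$, $\sqrt k$, or one of $k^{2/5},k^{4/9},k^{6/13},\dots$. In the fractional cases we also determine the leading constant, as the value of a martingale optimization problem, provided the split of demand among commonly priced products does not depend on price. One fare on two flights loses order $\sqrt k$ if the customers' preference between the flights is constant, and $(\kappa+o(1))k^{2/5}$ if it is still drifting at the deadline.

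---

Dynamic pricing corrects random errors in sales. When a leg sells too quickly, the firm raises the fares that use it. This remedy presupposes that prices can move each leg separately.

Gallego and van Ryzin (1997, Section 4.3) describe a case of their network model in which they cannot: the airline sets one fare for an origin-destination pair, and customers choose their own paths. The same section allows demand to change over time. We ask what happens when these two features occur together. Can a drifting customer mix take the place of the missing prices, and at what cost?

## 1. MODEL DESCRIPTION AND APPLICATIONS

Shared prices are common. Parallel flights sell at one fare, the sizes of a garment carry one tag, and a chain marks down an item in all its stores at once.

Consider two flights with one fare. If a fixed fraction of customers takes each flight, no change of fare corrects an imbalance between them. Suppose instead that the fraction drifts. A fare cut followed by a fare increase can then leave total sales unchanged while moving passengers from one flight to the other.

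A rough calculation suggests the cost. With time $t$ remaining, moving $y$ seats in this way costs about $y^2/(kt^3)$. The imbalance that arises over such a period is about $\sqrt{kt}$, so it costs $t^{-2}$ to correct and $\sqrt{kt}$ to ignore. The two are equal at $t=k^{-1/5}$, where both are $k^{2/5}$. Our theorems establish this rate against all policies and extend it to networks.

## 2. LITERATURE REVIEW

Gallego and van Ryzin (1994, 1997) prove that the deterministic problem bounds the optimal revenue and that its prices lose $O(\sqrt k)$. Atar and Reiman (2012) obtain optimality on the diffusion scale by steering sales along a Brownian bridge. Jasin (2014) reduces the loss to $O(\log k)$ by spreading each sales error over the remaining horizon. Chen, Jasin and Duenyas (2016), the work closest to ours, show that only a few prices need be adjusted. Their method requires, roughly, one adjustable price per resource, acting with full rank. Wang and Wang (2022) prove that a logarithmic gap is unavoidable for a single product. When prices do not act with full rank, we know of no earlier general bound better than $O(\sqrt k)$.

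Fractional exponents occur in accept/reject problems when few requests have values near an acceptance threshold; see Besbes, Kanoria and Kumar (2025) and Zhang (2026). That mechanism is absent here, since our exponents arise with linear demand and a unique vector of bid prices.

Several of our tools are borrowed. The Gramian and the linear-quadratic feedback are due to Kalman (1960), and the rank condition for time-varying systems to Silverman and Meadows (1967). Lemma 4 is a time-varying version of Seidman's (1988) estimate of the cost of fast controls. Lemma 1 is an instance of martingale duality (Bismut 1973). Akan and Ata (2009) study martingale bid prices, and Bray (2025) derives logarithmic regret bounds from the fluctuations of shadow prices. The policy in Section 5 extends Jasin's.

## 3. OUTLINE AND OVERVIEW OF MAIN RESULTS

Section 4 states the model and our two assumptions. In Section 5, Theorem 1 gives the order of the gap for any time dependence, together with a policy that attains it. Theorem 2 evaluates the formula for smooth data. In Section 6, Theorem 3 gives the leading constant for shared fares in the fractional cases. Section 7 contains examples, and Section 8 concludes.

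## 4. ASSUMPTIONS AND FORMULATIONS

### 4.1. Formulation of the Stochastic and Deterministic Problems

There are $m$ resources and $n$ products. Product $j$ uses the column $A^j$ of a nonnegative integer matrix $A$, whose largest entry is $\bar a$. The horizon is $[0,1]$ and the initial stock is $kx$, with $k\ge1$. A prime denotes transposition.

At time $s$ the firm chooses $\lambda$ from a set $\Lambda(s)\subset[0,\bar\lambda]^n$. Sales then occur with intensity $k\lambda$, and revenue accrues at expected rate $kr(\lambda,s)$, where $0\le r\le\bar r$. Selling can be stopped: $0\in\Lambda(s)$ and $r(0,s)=0$. All data are measurable.

We construct sales from $n$ independent Poisson random measures of intensity $k$ on $[0,1]\times\mathbb R_+$, with filtration $(\mathcal F_s)$. A *plan* is a predictable process $\lambda_s\in\Lambda(s)$. A point $(s,y)$ of the $j$th measure is a sale if $y\le\lambda^j_s$, and $N_s$ counts the sales up to time $s$. The information in $\mathcal F_s$ beyond past sales can be simulated by the firm, so it amounts to randomization (Brémaud and Massoulié 1996).

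A *policy* is a plan with $AN_1\le kx$ almost surely. Define

$$J_k^*=\sup_{\text{policies}}kE\int_0^1r(\lambda_s,s)\,ds,\qquad J^d_k=k\max\Big\{\int_0^1r(\lambda(s),s)\,ds:\int_0^1A\lambda(s)\,ds\le x\Big\},$$

where the maximum is over deterministic plans. We study the gap $\Delta_k=J_k^d-J_k^*$.

### 4.2. Modeling Assumptions

The letters $c$ and $C$ denote positive constants that do not depend on $k$ or $s$ and may change from line to line.

**Assumption 1.** There are a deterministic plan $\lambda_d$ and a vector of bid prices $\mu$, positive in every coordinate, such that $\int_0^1A\lambda_d(s)\,ds=x$ and

$$\ell(\lambda,s):=r(\lambda_d(s),s)-r(\lambda,s)+\mu'A(\lambda-\lambda_d(s))\ge0\quad\text{for all }\lambda\in\Lambda(s).$$

Moreover, $\Sigma(s):=A\,\mathrm{diag}(\lambda_d(s))A'\succeq cI$.

Thus $\lambda_d$ solves the deterministic problem, and $\ell$ is the cost of departing from it. Resources with slack are treated in Section 4.4.

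**Assumption 2.** There are a bounded $n\times d$ matrix $Q(s)$ and a number $\delta>0$ with the following properties.

(a) Every $\lambda\in\Lambda(s)$ can be written $\lambda_d(s)+Q(s)u+e$ with $|u|^2+|e|\le C\ell(\lambda,s)$.

(b) For $|u|\le\delta$ there is $\varphi(u,s)\in\Lambda(s)$, uniformly Lipschitz in $u$, with

$$|\varphi(u,s)-\lambda_d(s)-Q(s)u|+\ell(\varphi(u,s),s)\le C|u|^2.$$

The columns of $Q(s)$ are the directions in which the $d$ prices move demand at quadratic cost. Their effect on resources, and its Gramian over the last $t$ units of time, are

$$B(s)=AQ(s),\qquad G(t)=\int_{1-t}^1B(s)B(s)'\,ds.$$

Since $\ell$ is bounded, part (a) gives

$$|\lambda-\lambda_d(s)|^2\le C\ell(\lambda,s).\tag{1}$$

It also gives a number $0<\delta_1\le\min_i\mu_i$ such that

$$\tfrac12\ell(\lambda,s)+z'A(\lambda-\lambda_d(s))\ge-C|B(s)'z|^2\qquad\text{for }|z|\le\delta_1.\tag{2}$$

Indeed, the left side is at least $c|u|^2+z'B(s)u+(c-C|z|)|e|$.

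### 4.3. Special Cases

Given Assumption 1, Assumption 2 holds in the following cases.

**Shared Fares.** The products are divided among $d$ markets. The firm chooses market intensities $v$ from a compact convex set $V\ni0$, and $\lambda=Q(s)v$. Each column of $Q(s)$ lists the probabilities with which a customer in that market selects each of its products. Suppose the revenue rate is uniformly strongly concave in $v$. Suppose also that $V$ contains a ball of fixed radius about the deterministic solution $v_d(s)$, on which the revenue rate has a uniformly bounded Hessian. Then we may take $u=v-v_d(s)$ and $e=0$. Separate pricing is the case $Q=I$.

**A Price-Dependent Mix.** Suppose demand and revenue have uniformly bounded first and second derivatives in a fixed ball of allowed prices about $p_d(s)$. Suppose also that $\ell\ge c\min\{|p-p_d(s)|^2,1\}$. Take $Q=\partial\lambda/\partial p$, with $u=p-p_d(s)$ in the ball and $u=0$ outside it.

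**Shared Fares with Refusals.** Let the firm also refuse requests for individual products, and let $r(\lambda,s)$ be the revenue of the best decision that yields $\lambda$. Suppose every allowed fare of product $j$ exceeds $\mu'A^j$ by a fixed margin. Refusals then add at least a constant times their rate to $\ell$, so they can be placed in $e$.

### 4.4. Relationship Between the Stochastic and Deterministic Problems

For a plan $\lambda$, define the noise and the final excess consumption by

$$\xi_s=AN_s-k\int_0^sA\lambda_a\,da,\qquad Y=AN_1-kx=\xi_1+k\int_0^1A(\lambda_s-\lambda_d(s))\,ds.$$

The martingale $\xi$ has predictable covariation $kA\,\mathrm{diag}(\lambda_s)A'\,ds$. The revenue of the plan falls short of $J^d_k$ by

$$\Delta(\lambda)=kE\int_0^1\ell(\lambda_s,s)\,ds-\mu'EY.\tag{3}$$

**Lemma 1.** *Let $z$ be a bounded $\mathcal F_1$-measurable vector with $\mu+z\ge0$, and let $z_s=E[z\mid\mathcal F_s]$. Every policy satisfies*

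$$\Delta(\lambda)\ge E[z'\xi_1]+kE\int_0^1\big[\ell(\lambda_s,s)+z_s'A(\lambda_s-\lambda_d(s))\big]ds.$$

**Proof.** For a policy $Y\le0$, so $-\mu'Y\ge z'Y$. Substitute this in (3) and condition on $\mathcal F_s$ inside the integral. $\square$

Since $\Sigma_{ii}(s)\le\bar a(A\lambda_d(s))_i$, we may reduce $\delta$ so that every coordinate of $A\varphi(u,s)$ is at least $c$.

**Lemma 2.** *Every plan of the form $\lambda_s=\varphi(u_s,s)$, $|u_s|\le\delta$, satisfies*

$$\Delta_k\le\Delta(\lambda)+C(E|Y^+|+1).$$

**Proof.** Let $\rho_i$ be the first time at which $(AN_s)_i>kx_i-\bar a$, or $1$ if there is none. Stopping all sales after $\min_i\rho_i$ gives a policy and forfeits at most $\bar rk\sum_iE(1-\rho_i)$. The unstopped plan uses at most $Y_i^++\bar a$ units of resource $i$ after $\rho_i$. Hence $ckE(1-\rho_i)\le EY_i^++\bar a$. $\square$

**Remark.** Our results persist if we append resources that $\lambda_d$ leaves slack, with constants that depend on the slack. Such resources leave $J^d_k$ unchanged and cannot raise $J_k^*$. For small $\delta$, Chebyshev's inequality shows that they stop the plan in Lemma 2 with probability $O(1/k)$, at a cost of $O(1)$.

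## 5. THE ORDER OF THE GAP

### 5.1. A Formula for Arbitrary Time Dependence

For $\varepsilon>0$ put

$$K_s=(G(1-s)+\varepsilon I)^{-1},\qquad F(\varepsilon)=\int_0^1\operatorname{tr}K_s\,ds.$$

Given a plan and a stopping time $\sigma\le1$, define the martingale

$$z_s=\frac1k\int_0^{s\wedge\sigma}K_a\,d\xi_a.\tag{4}$$

It is an adjustment to the bid prices, and it drives both of our bounds.

**Lemma 3.** *We have*

$$E|z_s|^2\le\frac Ck\int_0^s\operatorname{tr}K_a^2\,da,\tag{5}$$

$$kE\int_0^1|B(s)'z_s|^2ds\le C\int_0^1\operatorname{tr}K_s\,ds,\tag{6}$$

$$k\int_0^1B(s)B(s)'z_s\,ds=\xi_\sigma-k\varepsilon z_1.\tag{7}$$

*If $\sigma$ is a constant with $G(1-\sigma)\succ0$, these also hold for $\varepsilon=0$, with the integrals on the right restricted to $[0,\sigma]$.*

**Proof.** The covariation of $\xi$ gives $E[z_sz_s']\preceq(C/k)\int_0^sK_a^2\,da$, which proves (5). By Fubini's theorem, the left side of (6) is at most $C\int\operatorname{tr}(G(1-a)K_a^2)\,da$, and $G(1-a)K_a^2\preceq K_a$. Likewise, the left side of (7) equals $\int_0^\sigma G(1-a)K_a\,d\xi_a$, and $G(1-a)K_a=I-\varepsilon K_a$. $\square$

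**Theorem 1.** *Under Assumptions 1 and 2, for all $k\ge1$,*

$$c\,\Phi_k\le\Delta_k\le C\,\Phi_k,\qquad\text{where}\quad\Phi_k=\min_{\varepsilon>0}\Big\{k\varepsilon+\int_0^1\operatorname{tr}\,(G(t)+\varepsilon I)^{-1}dt\Big\}.$$

*The constants depend only on the dimensions, $A$, $\mu$ and the bounds in Sections 4.1 and 4.2.*

The term $k\varepsilon$ is the imbalance that the firm tolerates at the deadline. The integral is the cost of removing the rest. No continuity in time is required, and $G$ may be singular.

We first locate the minimizer $\varepsilon_k$. The function $F$ is convex, with derivative $-\int\operatorname{tr}K_s^2\,ds$. Since $0\preceq G(t)\preceq CtI$,

$$\frac1{\varepsilon(C+\varepsilon)}\le\int_0^1\operatorname{tr}K_s^2\,ds\le\frac m{\varepsilon^2}.$$

Thus $\varepsilon_k$ is the root of $\int_0^1\operatorname{tr}K_s^2\,ds=k$. The right inequality gives $\varepsilon_k\le\sqrt m$, and the left then gives $k\varepsilon_k\ge c$. Using $\varepsilon K_s^2\preceq K_s$, we obtain

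$$c\le k\varepsilon_k\le F(\varepsilon_k)\le\Phi_k\le2F(\varepsilon_k).\tag{8}$$

**Proof of the lower bound.** Fix a policy and a small constant $\theta>0$. In (4) take $\varepsilon=\varepsilon_k$, and let $\sigma$ be the first time that $\theta|z_s|\ge\delta_1/2$, or $1$ if there is none. By (8), the jumps of $\theta z$ are at most $C\theta$. By (5), $P(\sigma<1)\le C\theta^2$. For small $\theta$ we therefore have $\theta|z_s|\le\delta_1$ and $P(\sigma=1)\ge1/2$.

The covariation of $z$ and $\xi$ gives

$$E[\theta z_1'\xi_1]=\theta E\int_0^\sigma\operatorname{tr}\big(K_sA\,\mathrm{diag}(\lambda_s)A'\big)ds\ge c\theta F(\varepsilon_k)-C\theta E\int_0^1|\lambda_s-\lambda_d(s)|\operatorname{tr}K_s\,ds.$$

By (1) and the arithmetic-geometric mean inequality, the subtracted term is at most

$$\frac k2E\int_0^1\ell(\lambda_s,s)\,ds+\frac{C\theta^2}k\int_0^1\operatorname{tr}K_s^2\,ds=\frac k2E\int_0^1\ell(\lambda_s,s)\,ds+C\theta^2.$$

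Apply Lemma 1 to $\theta z_1$, and use (2) and (6) on the remaining half of $\ell$. This gives

$$\Delta(\lambda)\ge c\theta F(\varepsilon_k)-C\theta^2-C\theta^2F(\varepsilon_k).$$

By (8), the right side is at least a constant times $\Phi_k$ when $\theta$ is small enough. $\square$

### 5.2. The Steering Policy

Choose $\delta_2>0$ so that $|z|\le\delta_2$ implies $|B(s)'z|\le\delta$. Take $\varepsilon=\beta\varepsilon_k$, where the constant $\beta\ge1$ is large enough that the jumps of (4) are at most $\delta_2/2$. This is possible by (8).

**Steering Policy.** Compute $z_s$ from observed sales by (4), and freeze it at the first time $\sigma$ that $|z_s|\ge\delta_2/2$. Use the intensities $\lambda_s=\varphi(-B(s)'z_{s-},s)$. Stop selling when some resource has fewer than $\bar a$ units left.

We set $\sigma=1$ if the threshold is never reached. Between sales, $z$ solves a differential equation that is Lipschitz in $z$, so the policy is well defined.

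**Proof of the upper bound.** Consider the plan that omits the final stopping rule. By Assumption 2(b) and (7),

$$Y=(\xi_1-\xi_\sigma)+k\varepsilon z_1+k\int_0^1Ae_s\,ds,\qquad|e_s|+\ell(\lambda_s,s)\le C|B(s)'z_{s-}|^2.$$

Lemma 2, (3) and (6) now give

$$\Delta_k\le C\big(F(\varepsilon)+k\varepsilon+1+E|\xi_1-\xi_\sigma|\big).$$

It remains to bound the noise that arrives after the freeze. Conditioning on $\mathcal F_\sigma$, and then using Chebyshev's inequality with (5), we find

$$E|\xi_1-\xi_\sigma|\le CE\sqrt{k(1-\sigma)}\le C\int_0^1\sqrt{\frac kt}\,P(\sigma<1-t)\,dt\le C\int_0^1\sqrt{\frac{1-s}k}\,\operatorname{tr}K_s^2\,ds.$$

The eigenvalues of $K_s$ are nondecreasing in $s$, so $(1-s)\operatorname{tr}K_s^2\le\int_0^1\operatorname{tr}K_a^2\,da\le k$. The last integrand is therefore at most $(\operatorname{tr}K_s^2)^{1/2}\le\operatorname{tr}K_s$. Hence $\Delta_k\le C(F(\varepsilon_k)+\beta k\varepsilon_k+1)\le C\Phi_k$. $\square$

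### 5.3. Smooth Demand

Write $B_j$ for the $j$th derivative of $B$ at $s=1$. The *index* $\nu$ is the least integer for which $[B_0,B_1,\dots,B_\nu]$ has rank $m$, and is infinite if there is none. Whenever we say that the index is $\nu<\infty$, we require $B$ to have $\nu$ continuous derivatives near $1$. We then put

$$\gamma=2\nu+1,\qquad L=\{z\in\mathbb R^m:z'B_j=0\text{ for all }j<\nu\}\ne\{0\}.$$

The subspace $L$ describes the imbalances that are hardest to correct.

**Lemma 4.** *If the index is finite, then $t^\gamma G(t)^{-1}$ converges as $t\to0$ to a positive semidefinite matrix $H$ with range $L$.*

**Proof.** Let $L_j=\{z:z'B_i=0\text{ for }i<j\}$, so that $L_0=\mathbb R^m$, $L_\nu=L$ and $L_{\nu+1}=\{0\}$. Let $\Pi_j$ be the orthogonal projection on $L_j\cap L_{j+1}^\perp$, and put $U_t=\sum_{j\le\nu}t^{-j}\Pi_j$. By Taylor's theorem, uniformly for $a\in[0,1]$,

$$U_tB(1-ta)\to M(a):=\sum_{j\le\nu}\Pi_jB_j\frac{(-a)^j}{j!}.$$

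Hence $t^{-1}U_tG(t)U_t\to G_0:=\int_0^1M(a)M(a)'da$. If $z'G_0z=0$, then $z'\Pi_jB_j=0$ for every $j$. This places $\Pi_jz$ in $L_{j+1}$, so $\Pi_jz=0$ for every $j$ and $z=0$. Thus $G_0\succ0$. Since $t^\nu U_t\to\Pi_\nu$, the limit is $H=\Pi_\nu G_0^{-1}\Pi_\nu$. $\square$

**Theorem 2.** *Under Assumptions 1 and 2, as $k\to\infty$:*

(a) *If $\nu=0$, then $\Delta_k=\Theta(\log k)$.*

(b) *If $1\le\nu<\infty$, then $\Delta_k=\Theta(k^{2\nu/(4\nu+1)})$.*

(c) *If $B$ is analytic at $1$ and $\nu=\infty$, then $\Delta_k=\Theta(\sqrt k)$.*

(d) *If $B$ is Lipschitz near $1$ and $B(1)$ has rank less than $m$, then $\Delta_k=\Omega(k^{2/5})$.*

By (a) and (d), Lipschitz data admit no order strictly between $\log k$ and $k^{2/5}$. Also, with $d$ prices the index is at least $\lceil m/d\rceil-1$.

**Proof.** Let $g(t)$ be the least eigenvalue of $G(t)$. Within a factor $m$, $F(\varepsilon)$ equals $\int_0^1(g(t)+\varepsilon)^{-1}dt$. Suppose $g(t)=\Theta(t^\gamma)$. For small $\varepsilon$, this integral has order $\log(1/\varepsilon)$ if $\gamma=1$ and $\varepsilon^{1/\gamma-1}$ if $\gamma>1$. Minimizing gives $\Phi_k=\Theta(\log k)$ in the first case, and

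$$\Phi_k=\Theta\big(k^{(\gamma-1)/(2\gamma-1)}\big)\tag{9}$$

in the second. With Lemma 4, this proves (a) and (b).

In (c), some $z\ne0$ annihilates every $B_j$, and hence $B(s)$ near $1$. Then $g$ vanishes near $0$, so $F(\varepsilon)=\Theta(1/\varepsilon)$. In (d), a vector annihilating $B(1)$ shows that $g(t)\le Ct^3$. $\square$

## 6. THE LEADING CONSTANT FOR SHARED FARES

We now take the shared-fare model with $1\le\nu<\infty$. We assume that $v_d$ is continuous at $1$, and that the Hessian of the revenue rate in $v$ is continuous at $(v_d(1),1)$, where it equals $-R$.

Change units by replacing $Q$ with $QR^{-1/2}$, and compute $B$, $G$ and $H$ in these units. Every allowed intensity is still of the form $\lambda_d(s)+Q(s)u$, with $\ell\ge c|u|^2$. In addition,

$$\big|\ell-\tfrac12|u|^2\big|\le\omega(\eta)|u|^2\quad\text{for }|u|\le\eta,\ s\ge1-\eta,\tag{10}$$

where $\omega(\eta)\to0$ as $\eta\to0$.

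### 6.1. Formulation of the Limit Problem

Let $H^\dagger$ be the pseudoinverse of $H$, and write $\|z\|^2=z'H^\dagger z$ for $z\in L$. Let

$$Z=\{z\in L:\mu+z\ge0\}.$$

Every $z\in L$ annihilates $B(1)$, and hence the positive vector $A\lambda_d(1)$. So $Z$ is a polytope, and $0$ lies in its interior relative to $L$.

For a grid $t_0>t_1>\dots>t_h=0$, let $W_1,\dots,W_h$ be independent centered normal vectors with covariances $(t_{i-1}-t_i)\Sigma(1)$. For a $Z$-valued function $\zeta$ of these vectors, put

$$D_i=E[\zeta\mid W_1,\dots,W_i]-E[\zeta\mid W_1,\dots,W_{i-1}],$$

$$\Psi(\zeta)=\sum_{i=1}^hE\Big[D_i'W_i-\tfrac12t_{i-1}^\gamma\|D_i\|^2\Big].$$

Define $\kappa$ as the supremum of $\Psi(\zeta)$ over all grids and all such $\zeta$ with $E\zeta=0$.

**Theorem 3.** *In the shared-fare model, under Assumption 1 and the conditions of this section, $0<\kappa<\infty$ and*

$$\lim_{k\to\infty}k^{-2\nu/(4\nu+1)}\,(J_k^d-J_k^*)=\kappa.$$

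In the limit problem, bid prices form a martingale that ranges over $\mu+Z$. They move by amounts that do not vanish with $k$, while each market's average resource cost at the deadline stays fixed.

The proof uses the time scale $\tau$ and the revenue scale $b$ given by

$$\tau=k^{-1/(2\gamma-1)},\qquad b=k^{2\nu/(4\nu+1)}=k\tau^\gamma=\sqrt{k\tau}=\tau^{1-\gamma}.$$

Limits in $k$ are taken with the grid fixed, and the constants $C$ do not depend on the grid. We need three preliminary facts.

First, let $\xi^d$ be the noise of the plan $\lambda_d$. Our construction of sales gives $E|\xi_1-\xi_1^d|^2\le CkE\int|\lambda_s-\lambda_d(s)|\,ds$. If $kE\int\ell\,ds=O(b)$, then (1), the Cauchy–Schwarz inequality and $b\ge k^{2/5}$ give

$$E|\xi_1-\xi_1^d|=O\big((kb)^{1/4}\big)=o(b).\tag{11}$$

Second, put $s_i=1-\tau t_i$, and let $X_i$ be the increment of $\xi^d$ over $(s_{i-1},s_i]$. By the central limit theorem, $X_i/b$ converges in law to $W_i$, and its second moments converge as well. The two can therefore be coupled so that

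$$E|X_i/b-W_i|^2\to0.\tag{12}$$

We realize this coupling using the Poisson points above height $\bar\lambda$ in the same time interval. Then $W_i$ is $\mathcal F_{s_i}$-measurable and independent of $\mathcal F_{s_{i-1}}$.

Third, put $P_t=t^\gamma G(t)^{-1}H^\dagger$. By Lemma 4, as $t\to0$, uniformly for bounded $D\in L$,

$$P_tD\to D,\qquad(P_tD)'G(t)P_tD=t^\gamma\big(\|D\|^2+o(1)\big).\tag{13}$$

### 6.2. Proof of the Lower Bound

Fix a grid and a $\zeta$ of mean zero. By continuity of $\Psi$, we may assume that $\zeta$ takes values in $\theta Z$ for some $\theta<1$. Put

$$z=\sum_iP_{\tau t_{i-1}}D_i,\qquad z_s=E[z\mid\mathcal F_s].$$

By (13), $z-\zeta\to0$ uniformly, so $\mu+z\ge0$ for large $k$. The martingale $z_s$ vanishes up to time $s_0$ and stays within $o(1)$ of $Z$. Since $B(1)'$ vanishes on $Z$, it follows that $B(s)'z_s\to0$ uniformly.

The expression $\ell+z_s'B(s)u$ can be negative only if $|u|\le C|B(s)'z_s|=o(1)$. By (10), therefore,

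$$\ell+z_s'B(s)u\ge-\big(\tfrac12+o(1)\big)|B(s)'z_s|^2.\tag{14}$$

For $s\in(s_{i-1},s_i]$, Jensen's inequality gives $E|B(s)'z_s|^2\le E|B(s)'z_{s_i}|^2$. Orthogonality of the $D_i$ and (13) then yield

$$kE\int_0^1|B(s)'z_s|^2ds\le b\sum_it_{i-1}^\gamma E\|D_i\|^2+o(b).$$

Take a policy with $\Delta(\lambda)\le\Delta_k+1$. By Theorem 2 and (3), it has $kE\int\ell\,ds=O(b)$. From (11)–(13), $E[z'\xi_1]=b\sum_iE[D_i'W_i]+o(b)$. Lemma 1 now gives $\Delta_k\ge b\Psi(\zeta)-o(b)$. Hence $\kappa\le\liminf\Delta_k/b<\infty$. $\square$

### 6.3. Proof of the Upper Bound

Fix a small $\eta\in(0,\delta)$. Choose a grid with $t_0=1/\eta$, with $t_{i-1}\le(1+\eta)t_i$ for $1\le i<h$, and with $t_{h-1}\le\eta^2$.

*Step 1. Optimality conditions.* The $Z$-valued functions form a weakly compact convex set of square-integrable vectors, on which $\Psi$ is concave and continuous in norm. Let $\zeta$ maximize $\Psi$ subject to $E\zeta=0$. The maximum is a finite concave function of the prescribed mean on $Z$, so it has a supergradient $y_0$ at $0$. Thus $\zeta$ maximizes $\Psi(\chi)-y_0'E\chi$ over all $Z$-valued $\chi$.

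The gradient of this objective at $\zeta$ is

$$y=\sum_{i=1}^h\big(W_i-t_{i-1}^\gamma H^\dagger D_i\big)-y_0.$$

Hence $E[(\chi-\zeta)'y]\le0$ for every such $\chi$. It follows that $\zeta'y=\psi(y)$ almost surely, where $\psi(y)=\max_{z\in Z}z'y\ge0$. Put $S=\sum_it_{i-1}^\gamma E\|D_i\|^2$. Taking expectations gives

$$E\psi(y)+S/2=\Psi(\zeta)\le\kappa.\tag{15}$$

In particular, $S\le2\kappa$.

Let $\hat y$ be $y$ with the term $i=h$ omitted. It is known at time $s_{h-1}$, and $E|y-\hat y|\le C\eta$. By linear programming duality,

$$\psi(\hat y)=\min\{\mu'w:w\ge0,\ \hat y+w\perp L\}.$$

Let $w$ be the minimizer of least norm. Since $\mu$ is positive, $|w|\le C|\hat y|$. The vector $bw$ is the stock that we shall leave unsold.

*Step 2. The control.* Call $kE\int|u_s|^2ds$ the *energy* of a control $u$. To *remove* a vector $f$ at time $1-t$ is to add $-k^{-1}B(s)'G(t)^{-1}f$ to the control for $s>1-t$. This changes $k\int Bu\,ds$ by $-f$, and the added control has energy $k^{-1}E[f'G(t)^{-1}f]$.

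Let $u^{(1)}$ remove $bt_{i-1}^\gamma H^\dagger D_i$ at time $s_i$, for $1\le i<h$. Its $i$th term is $-(t_{i-1}/t_i)^\gamma B(s)'P_{\tau t_i}D_i$. By (13), $u^{(1)}\to0$ uniformly. By (13) and orthogonality, its energy is at most $b(1+\eta)^\gamma S+o(b)$.

Let $u^{(2)}$ be the sum of three controls.

1. The control $-B(s)'z_{s-}$, where $z$ is given by (4) for the plan $\lambda_d$, with $\varepsilon=0$ and $\sigma=s_0$. By (7), it contributes $-\xi^d_{s_0}$ to $k\int Bu\,ds$. By (6) and Lemma 4, its energy is at most $C\int_{\tau/\eta}^1t^{-\gamma}dt\le Cb\eta^2$.
2. The removal of $by_0$ at time $0$. Its energy is $O(b^2/k)=o(b)$.
3. The removal of $b(\hat y+w)$ at time $s_{h-1}$. Its energy is $bt_{h-1}^{-\gamma}E[(\hat y+w)'(H+o(1))(\hat y+w)]$. This is $o(b)$, because $H$ vanishes on $L^\perp$.

For large $k$, then, $u^{(2)}$ has energy at most $Cb\eta^2$. By Minkowski's inequality, $u=u^{(1)}+u^{(2)}$ has energy at most $b(S+C\eta)$. Adding up the removals gives

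$$\xi_1^d+k\int_0^1B(s)u_s\,ds=-bw+X_h+\sum_{i<h}(X_i-bW_i).\tag{16}$$

*Step 3. The revenue.* Use the plan $\lambda_s=\lambda_d(s)+Q(s)\bar u_s$, where $\bar u_s=u_s\mathbf 1(|u_s|\le\eta)$. For large $k$, $u^{(1)}$ vanishes before time $1-\eta$. Using Assumption 2(b) before that time and (10) after it, we get

$$kE\int_0^1\ell(\lambda_s,s)\,ds\le b\big(S/2+C\eta+C\omega(\eta)\big).$$

For large $k$ we also have $|u^{(1)}|\le\eta/2$. So $|u_s|>\eta$ implies $|u_s|\le2|u^{(2)}_s|$, and $|u_s-\bar u_s|\le4|u_s^{(2)}|^2/\eta$ always. Hence $kE\int|u_s-\bar u_s|\,ds\le Cb\eta$. Together with (11), (12), (16) and $E|X_h|\le Cb\eta$, this shows that

$$E|Y+bw|\le Cb\eta$$

for large $k$. Since $w\ge0$ and $\psi$ is Lipschitz, we have $E|Y^+|\le Cb\eta$ and $-\mu'EY\le bE\psi(y)+Cb\eta$. Lemma 2, (3) and (15) give

$$\limsup_k\Delta_k/b\le\kappa+C\eta+C\omega(\eta).$$

Letting $\eta\to0$ proves the limit. Finally, $\kappa>0$ by Theorem 2(b). $\square$

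**Remark.** The constant is unchanged when refusals are permitted, provided every allowed fare of product $j$ exceeds $\max_{z\in Z}(\mu+z)'A^j$ by a fixed margin. Refusals then add a nonnegative amount to the left side of (14), and the plan in Step 3 does not use them.

## 7. EXAMPLES

In each example $A=I$ and there is one fare, so $Q(s)$ is a vector of shares, which we take to be bounded away from zero.

For a concrete instance, let the revenue rate be $v(3-v)$ on $V=[0,3/2]$, and let $x=\int_0^1Q(s)\,ds$. Both assumptions hold with $v_d\equiv1$ and $\mu=(1,\dots,1)'$, with or without refusals. Whatever the shares, the deterministic fare is $2$ and $J^d_k=2k$. Nearby bid prices correspond to $x=\frac32\int Q\,ds-\frac12(\int QQ'ds)\mu$. When the index is finite, the assumptions therefore hold for an open set of capacities.

**Example 1: Two Flights.** Let the shares be $q(s)$ and $1-q(s)$, continuously differentiable near $1$. Write $q$, $\dot q$ and $v$ for the share, its derivative and the deterministic sales rate at the deadline. Put $\bar\mu=q\mu_1+(1-q)\mu_2$.

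If $\dot q\ne0$, then $\nu=1$ and $L$ is spanned by $e=(1-q,-q)'$. Inverting the $2\times2$ Gramian gives $H=12R\,ee'/\dot q^2$. Also $e'\Sigma(1)e=vq(1-q)$, and

$$Z=\{ae:-\mu_1/(1-q)\le a\le\mu_2/q\}.$$

By Jensen's inequality, $\zeta$ may be taken to depend only on the scalars $e'W_i$. Rescaling $\zeta$ and the grid in Theorem 3 gives

$$J_k^d-J_k^*\sim\kappa_0\!\left(\frac{q\mu_1}{\bar\mu}\right)\left(\frac{12R\,\bar\mu^4v^3}{q(1-q)\,\dot q^2}\right)^{1/5}k^{2/5}.$$

Here $\kappa_0(\alpha)$ is a universal function: it is the value of $\kappa$ for the scalar data $\Sigma=H=1$, $\gamma=3$ and $Z=[-\alpha,1-\alpha]$.

**Example 2: One Garment in $m$ Sizes.** Let $m\ge2$, and let the share of size $j$ be proportional to $e^{\beta_js}$, with distinct $\beta_j$. The Vandermonde determinant shows that $\nu=m-1$. A single price therefore steers all $m$ inventories, and $\Delta_k\sim\kappa k^{(2m-2)/(4m-3)}$.

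**Example 3: Slow or Rough Drift.** For two flights, the trace of $G(t)$ has order $t$. Its determinant is $t^2$ times the variance of $q(s)$ over $[1-t,1]$. Thus $g(t)$ has the order of $t$ times this variance.

If $q(s)=\frac12+\eta(s-\frac12)$ with $0<\eta\le\frac12$, then $g(t)=\Theta(\eta^2t^3)$. In the concrete instance, Theorem 1 gives, uniformly in $\eta$ and $k$,

$$\Delta_k=\Theta\big(\min\{\sqrt k,\ (k/\eta)^{2/5}\}\big).$$

Drift begins to matter when it exceeds $k^{-1/4}$.

If $q(s)=\frac12+\frac14(1-s)^a$ with $a>0$, then (9) gives $\Delta_k=\Theta(k^{2a/(4a+1)})$. Every exponent in $(0,1/2)$ thus occurs with linear demand.

## 8. CONCLUSIONS

Under our assumptions, the order of the gap to the deterministic bound is set by how well prices can steer the resources just before the deadline. Time-varying demand can help. With fewer prices than scarce resources, stationary shares leave the $\sqrt k$ loss of fixed prices unimprovable in order, while a drifting mix can reduce it by a power of $k$.

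We have not found $\kappa$ in closed form, and Theorem 3 does not cover a price-dependent mix. We have also excluded binding resources with zero bid price, and resources whose sales rate vanishes at the deadline.

## REFERENCES

AKAN, M., AND B. ATA. 2009. Bid-Price Controls for Network Revenue Management: Martingale Characterization of Optimal Bid Prices. *Math. Opns. Res.* **34**, 912–936.

ATAR, R., AND M. I. REIMAN. 2012. Asymptotically Optimal Dynamic Pricing for Network Revenue Management. *Stochastic Systems* **2**, 232–276.

BESBES, O., Y. KANORIA AND A. KUMAR. 2025. Dynamic Resource Allocation: Algorithmic Design Principles and Spectrum of Achievable Performances. *Opns. Res.* **73**.

BISMUT, J.-M. 1973. Conjugate Convex Functions in Optimal Stochastic Control. *J. Math. Anal. Appl.* **44**, 384–404.

BRAY, R. L. 2025. Logarithmic Regret in Multisecretary and Online Linear Programs with Continuous Valuations. *Opns. Res.* **73**.

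BRÉMAUD, P., AND L. MASSOULIÉ. 1996. Stability of Nonlinear Hawkes Processes. *Ann. Probab.* **24**, 1563–1588.

CHEN, Q., S. JASIN AND I. DUENYAS. 2016. Real-Time Dynamic Pricing with Minimal and Flexible Price Adjustment. *Mgmt. Sci.* **62**, 2437–2455.

GALLEGO, G., AND G. VAN RYZIN. 1994. Optimal Dynamic Pricing of Inventories with Stochastic Demand over Finite Horizons. *Mgmt. Sci.* **40**, 999–1020.

GALLEGO, G., AND G. VAN RYZIN. 1997. A Multiproduct Dynamic Pricing Problem and Its Applications to Network Yield Management. *Opns. Res.* **45**, 24–41.

JASIN, S. 2014. Reoptimization and Self-Adjusting Price Control for Network Revenue Management. *Opns. Res.* **62**, 1168–1178.

KALMAN, R. E. 1960. Contributions to the Theory of Optimal Control. *Bol. Soc. Mat. Mexicana* **5**, 102–119.

SEIDMAN, T. I. 1988. How Violent Are Fast Controls? *Math. Control Signals Systems* **1**, 89–95.

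SILVERMAN, L. M., AND H. E. MEADOWS. 1967. Controllability and Observability in Time-Variable Linear Systems. *SIAM J. Control* **5**, 64–73.

WANG, Y., AND H. WANG. 2022. Constant Regret Resolving Heuristics for Price-Based Revenue Management. *Opns. Res.* **70**, 3538–3557.

ZHANG, J. 2026. Online Resource Allocation with Continuous Random Consumption: Regret under Degeneracy. arXiv:2607.02196.
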